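\documentclass{article}
\usepackage[a4paper, total={6.6in, 9.6in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\e}[1]{^{(#1)}}
\DeclareMathOperator{\Pos}{pos}
\DeclareMathOperator{\Neg}{neg}
\newcommand{\Ce}{C_{\mathrm{even}}}
\newcommand{\Co}{C_{\mathrm{odd}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{recap}[theorem]{Known Result}

\title{A Short Proof of the Value Bounds and Convergence Constants\\ for Averages of LRP Attributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the main result of Binder, Takmil-Homayouni and Dogan, which bounds the values of Layer-wise relevance propagation (LRP) under the $\beta$-rule and the $\gamma$-rule, and thereby the error of averaged attribution maps. In their setting, the matrix of a layer has under either rule the form $(1+\beta)U-\beta V$ with substochastic $U$ and $V$. Multiplying out $t$ such matrices gives $2^{t-1}$ terms of each sign, and their bounds follow by multiplying this number by the largest coefficient. Adding up the coefficients exactly improves the constant in Hoeffding's inequality for $n$ layers to $(1+2\beta)^n$, where $\beta=\sqrt\gamma/(1+\gamma-\sqrt\gamma)$ for the $\gamma$-rule.
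\end{abstract}

\section{Introduction}

An attribution map distributes the prediction of a neural network over the components of its input. Such maps are often averaged over randomly perturbed copies of one input, and one then wants to know how many copies are needed.

For Layer-wise relevance propagation (LRP) \cite{bach,montavon}, Binder, Takmil-Homayouni and Dogan \cite{binder} gave an answer in which neither the weight norms nor the layer widths appear. Their main result consists of bounds on the positive and the negative part of an attribution map \cite[Lemmas 7 and 8]{binder}, which are then inserted into Hoeffding's inequality. The proof takes several pages. It runs one induction over the layers for LRP-$\beta$ and another for LRP-$\gamma$, and in each it estimates the positive and the negative part separately.

\begin{itemize}
\item We replace both inductions by one binomial expansion. LRP-$\beta$ has the required form by definition. For LRP-$\gamma$ it suffices to estimate one denominator.
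\item We obtain all bounds of these two lemmas with no additional assumption. The same expansion gives the best possible value bounds, and it includes the neurons at which the rules fail to conserve relevance.
\end{itemize}

The only result used without proof is Hoeffding's inequality, in the same final step as in \cite{binder}.

\section{Related Work}

Apart from \cite{binder}, the closest results concern the $\ell_1$-norm of an attribution map. Mae\ss{} et al.\ \cite{maess} compute the $\ell_1$ operator norm of an LRP-$\gamma$ layer in which the positive contributions to each neuron outweigh the negative ones, and multiply these norms over the layers. Gibaru and Nyiri \cite{gibaru} bound the absolute mass for a conserving variant of the $\alpha\beta$-rule by a power of the largest $|\alpha|+|\beta|$. They also note that the usual rule implicitly assumes contributions of both signs at each neuron. We compare our argument with such norm bounds at the end of Section \ref{sec:analysis}.

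The ingredients of our proof have precedents. For $\beta=0$, the interpretation as an absorbing Markov chain is that of Excitation Backprop \cite{zhang}. Zimmermann et al.\ \cite{zimmermann} represent the $\alpha\beta$-rule as a difference of two non-negative measures, using a two-player game in which each negative step passes the turn to the opponent. Our separation into even and odd terms is a matrix form of this parity idea. Writing every factor of a product as a signed combination of stochastic maps and multiplying out is also the basis of the quasi-probability method in quantum computing \cite{temme}. Our contribution is the observation that this expansion proves both lemmas of \cite{binder} at once.

\section{The problem setup: Averages of attribution maps}

Fix a network $f$ and an input $x$. Let $x\e{1},\ldots,x\e{m}$ be independent and identically distributed random augmentations of $x$, and write $A(f,x\e{i})$ for their attribution maps. We want to bound the difference between
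\begin{align}
\bar A_m=\frac1m\sum_{i=1}^m A(f,x\e{i}) \qquad\text{and}\qquad \mu=E\big[A(f,x\e{1})\big].
\end{align}

\subsection{Propagation rules and Notation}

We use the model of \cite{binder}. The network has $n$ affine layers, separated by activation functions which act as the identity in the backward pass. Biases enter only the forward pass.

Let $(s)_+=\max(s,0)$. The positive and the negative mass of a vector $v$ are
\begin{align}
\Pos(v)=\sum_b (v_b)_+, \qquad \Neg(v)=\sum_b(-v_b)_+ .
\end{align}
For a layer with weights $w_{ab}$ and input $z$, denote the contributions to neuron $a$ and their two masses by
\begin{align}
y_{ab}=w_{ab}z_b,\qquad P_a=\sum_b (y_{ab})_+,\qquad N_a=\sum_b(-y_{ab})_+ .
\end{align}
A propagation rule assigns to the layer a matrix $M$, with a column for each neuron $a$ and a row for each input $b$.

\paragraph{LRP-$\beta$} \cite{bach} For $\beta\ge0$ the entries are
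\begin{align}\label{eq:beta}
M_{ba}=(1+\beta)\,\frac{(y_{ab})_+}{P_a}-\beta\,\frac{(-y_{ab})_+}{N_a}.
\end{align}

\paragraph{LRP-$\gamma$} \cite{montavon} In the form studied in \cite{binder}, the entries are
\begin{align}\label{eq:gamma}
M_{ba}=\frac{y_{ab}+\gamma(y_{ab})_+}{\sum_{b'}\big(y_{ab'}+\gamma(y_{ab'})_+\big)}
=\frac{(1+\gamma)(y_{ab})_+-(-y_{ab})_+}{(1+\gamma)P_a-N_a}.
\end{align}

In both rules we read $0/0$ as $0$. Let $M\e{r}$ be the matrix of layer $r$, and fix output weights $q_u\ge0$ with $\sum_u q_u=1$. For $1\le t\le n$, the attribution map at layer $n-t$ is
\begin{align}\label{eq:product}
v\e{t}=M\e{n-t+1}\cdots M\e{n-1}M\e{n}q .
\end{align}
In particular, $A(f,x)$ is the vector $v\e{n}$ computed at the input $x$.

\begin{definition}[Split of a matrix]\label{def:split}
A rectangular matrix is \emph{substochastic} if its entries are non-negative and each column has sum at most $1$. For $\beta\ge0$, a \emph{$\beta$-split} of $M$ is a representation
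\begin{align}
M=(1+\beta)U-\beta V \qquad\text{with $U$ and $V$ substochastic.}
\end{align}
\end{definition}

Equation \eqref{eq:beta} is a $\beta$-split as it stands: each of its two fractions is non-negative and sums over $b$ to $1$ or $0$.

\section{Analysis of Value Bounds and Convergence Constants}\label{sec:analysis}

The passage from bounded values to convergence is provided by \cite{hoeffding}.

\begin{recap}[Hoeffding's inequality]\label{known:hoeffding}
If $Z_1,\ldots,Z_m$ are independent, identically distributed, and lie almost surely in a fixed interval of length $K>0$, then for all $\varepsilon>0$
\begin{align}
\Pr\left(\left|\frac1m\sum_{i=1}^m Z_i-E[Z_1]\right|\ge\varepsilon\right)\le 2\exp\left(-\frac{2m\varepsilon^2}{K^2}\right).
\end{align}
\end{recap}

The next two lemmas supply the interval.

\begin{lemma}[Value bounds from a split]\label{lemma:split}
Suppose that every $M\e{r}$ has a $\beta$-split, as is always the case under LRP-$\beta$. Then for $1\le t\le n$
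\begin{align}
\Pos(v\e{t})&\le\frac{(1+2\beta)^t+1}{2}\le 2^{t-1}(1+\beta)^t, \label{eq:pos}\\
\Neg(v\e{t})&\le\frac{(1+2\beta)^t-1}{2}\le 2^{t-1}\beta(1+\beta)^{t-1}. \label{eq:neg}
\end{align}
\end{lemma}

Appendix \ref{app:split} contains the proof. The right-hand sides are the bounds of \cite[Lemma 7]{binder}. For $\beta=0$ we get $\Neg(v\e{t})=0$ and $\Pos(v\e{t})\le1$. Hence all components and their sum lie in $[0,1]$, which is the remaining assertion of that lemma.

\begin{lemma}[Split for LRP-$\gamma$]\label{lemma:gamma}
Let $\gamma>1$, and suppose that a layer satisfies
\begin{align}\label{eq:condition}
N_a\le\sqrt\gamma\,P_a\qquad\text{for every neuron $a$ with $P_a>0$.}
\end{align}
Then its LRP-$\gamma$ matrix has a $\beta_\gamma$-split, where
\begin{align}
\beta_\gamma=\frac{\sqrt\gamma}{1+\gamma-\sqrt\gamma},\qquad\text{so that}\qquad 1+\beta_\gamma=\frac{1+\gamma}{1+\gamma-\sqrt\gamma}.
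\end{align}
\end{lemma}

Appendix \ref{app:gamma} contains the proof. The hypothesis of \cite[Lemma 8]{binder} is that \eqref{eq:condition} holds in all layers with strict inequality. Its bounds are expressed through
\[
b(\gamma)=\max\left(\frac1{\sqrt\gamma-1},\ \frac{1+\gamma}{1+\gamma-\sqrt\gamma}\right).
\]
Since $1+\beta_\gamma\le b(\gamma)$ and $\beta_\gamma\le\sqrt\gamma/(\gamma-\sqrt\gamma)=1/(\sqrt\gamma-1)$, Lemma \ref{lemma:split} with $\beta=\beta_\gamma$ gives exactly these bounds:
\begin{align}\label{eq:gammabounds}
\Pos(v\e{t})\le 2^{t-1}\frac{1+\gamma}{1+\gamma-\sqrt\gamma}\,b(\gamma)^{t-1},\qquad
\Neg(v\e{t})\le 2^{t-1}\frac{1}{\sqrt\gamma-1}\,b(\gamma)^{t-1}.
\end{align}

\begin{theorem}[Convergence of averaged attribution maps]\label{thm:main}
Under LRP-$\beta$, let $K=(1+2\beta)^n$. Under LRP-$\gamma$ with $\gamma>1$, assume that the augmented inputs almost surely satisfy \eqref{eq:condition} in all layers, and let $K=(1+2\beta_\gamma)^n$. Then for every component $b$ and all $\varepsilon>0$
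\begin{align}
\Pr\big(|(\bar A_m)_b-\mu_b|\ge\varepsilon\big)\le2\exp\left(-\frac{2m\varepsilon^2}{K^2}\right).
\end{align}
In particular, this probability is at most $\delta\in(0,1)$ once $m\ge K^2\ln(2/\delta)/(2\varepsilon^2)$.
\end{theorem}

\begin{proof}
Every component of a vector $v$ lies between $-\Neg(v)$ and $\Pos(v)$. By Lemmas \ref{lemma:split} and \ref{lemma:gamma}, $A(f,x\e{i})_b$ therefore lies almost surely in $[-\frac{K-1}{2},\frac{K+1}{2}]$. Apply Known Result \ref{known:hoeffding}.
\end{proof}

\paragraph{Constant for LRP-$\beta$:} Adding the second inequalities of \eqref{eq:pos} and \eqref{eq:neg} for $t=n$ gives
\begin{align}
K=(1+2\beta)^n\le2^{n-1}(1+2\beta)(1+\beta)^{n-1}.
\end{align}
The right-hand side is the constant of \cite{binder} for $\beta>0$. For $\beta=0$, both their constant and ours equal $1$.

\paragraph{Constant for LRP-$\gamma$:} In the same way,
\begin{align}
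K=\left(\frac{1+\gamma+\sqrt\gamma}{1+\gamma-\sqrt\gamma}\right)^{n}
\le 2^{n-1}b(\gamma)^{n-1}\left(\frac{1+\gamma}{1+\gamma-\sqrt\gamma}+\frac1{\sqrt\gamma-1}\right),
\end{align}
again with the constant of \cite{binder} on the right. As $\gamma\to\infty$, the left side tends to $1$ and the right side to $2^{n-1}$.

Theorem \ref{thm:main} thus contains the convergence result of \cite{binder} for both rules. Appendix \ref{app:sharp} gives, for either rule, a network which attains the first inequalities in \eqref{eq:pos} and \eqref{eq:neg}.

\paragraph{Comparison to a norm-based bound:} Multiplying $\ell_1$ operator norms, in the manner of \cite{maess,gibaru}, gives $\Pos(v\e{t})+\Neg(v\e{t})\le(1+2\beta)^t$. This alone does not imply the bound of \cite{binder} on the negative mass, which vanishes as $\beta\to0$. If all columns sum to $1$, one can add the identity $\Pos(v\e{t})-\Neg(v\e{t})=1$ and solve for the first inequalities in \eqref{eq:pos} and \eqref{eq:neg}. In that case the sharp constants are an easy consequence of the norm method.

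However, a neuron with only positive contributions, such as average pooling of positive activations, has column sum $1+\beta$ under \eqref{eq:beta}. A neuron whose contributions all vanish has column sum $0$ under both rules. The expansion needs neither the norm bound nor conservation, so it covers these neurons. It also produces the constants of \cite{binder} directly, by counting terms.

\section{Conclusion}

The value bounds for LRP-$\beta$ and LRP-$\gamma$ are one statement about products of matrices $(1+\beta)U-\beta V$. The factor $2^{t-1}$ in \cite{binder} can be read as the number of terms of one sign in the expanded product. It disappears when the coefficients are summed instead of being bounded by the largest one.

These are worst-case bounds, and for $\beta>0$ they still grow exponentially with the depth. Like those of \cite{binder}, they concern unnormalized attribution maps, and for LRP-$\gamma$ they depend on the network through condition \eqref{eq:condition}.

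\appendix

\section{Technical Appendices}

\subsection{Proof of Lemma \ref{lemma:split}}\label{app:split}

Insert $M\e{r}=(1+\beta)U\e{r}-\beta V\e{r}$ into \eqref{eq:product} and multiply out, keeping the order of the factors:
\begin{align}\label{eq:expansion}
v\e{t}=\sum_{J\subseteq\{n-t+1,\ldots,n\}}(-1)^{|J|}\,c_J\,p_J,\qquad c_J=\beta^{|J|}(1+\beta)^{t-|J|}.
\end{align}
Here $\beta^0=1$, and $p_J$ is obtained from $q$ by applying $V\e{r}$ in the layers $r\in J$ and $U\e{r}$ in the others. A substochastic matrix keeps a non-negative vector non-negative and does not increase its sum. So every $p_J$ is non-negative with sum at most $1$, and therefore
\begin{align}
\Pos(v\e{t})\le \Ce:=\sum_{|J|\text{ even}}c_J,\qquad \Neg(v\e{t})\le \Co:=\sum_{|J|\text{ odd}}c_J .
\end{align}
Each sum has $2^{t-1}$ terms. Those of $\Ce$ are at most $(1+\beta)^t$, and those of $\Co$ are at most $\beta(1+\beta)^{t-1}$. This gives the right-hand sides of \eqref{eq:pos} and \eqref{eq:neg}. The middle expressions equal $\Ce$ and $\Co$, because $\Ce\pm\Co=(1+\beta\pm\beta)^t$ by the binomial theorem. \qed

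\subsection{Proof of Lemma \ref{lemma:gamma}}\label{app:gamma}

Put $U_{ba}=(M_{ba})_+/(1+\beta_\gamma)$ and $V_{ba}=(-M_{ba})_+/\beta_\gamma$. We have to show that each column $a$ of $M$ has positive mass at most $1+\beta_\gamma$ and negative mass at most $\beta_\gamma$.

If $P_a=0$, the entries $(-y_{ab})_+/N_a$ of the column are non-negative and sum to $1$ or $0$. If $P_a>0$, then by \eqref{eq:condition} the denominator $D$ in \eqref{eq:gamma} satisfies $D\ge(1+\gamma-\sqrt\gamma)P_a>0$. The two masses are then
\begin{align}
\frac{(1+\gamma)P_a}{D}\le1+\beta_\gamma\qquad\text{and}\qquad\frac{N_a}{D}\le\frac{\sqrt\gamma\,P_a}{D}\le\beta_\gamma ,
\end{align}
as required. \qed

\subsection{A network which attains the bounds}\label{app:sharp}

This example is not needed for the proofs above. Let $c>0$, and take a ReLU network of width two in which every affine layer is
\begin{align}
z\longmapsto\begin{pmatrix}1&-c\\-c&1\end{pmatrix}z+\begin{pmatrix}c\\c\end{pmatrix}.
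\end{align}
At the input $(1,1)^\top$ every feature map equals $(1,1)^\top$, so all neurons have $P_a=1$ and $N_a=c$. Under LRP-$\beta$ every layer has the matrix $(1+\beta)I-\beta X$, where $I$ is the identity and $X$ swaps the two coordinates. Under LRP-$\gamma$ with $c=\sqrt\gamma$ the same holds with $\beta=\beta_\gamma$.

Take $q=(1,0)^\top$. In \eqref{eq:expansion}, $p_J$ is then $(1,0)^\top$ for even $|J|$ and $(0,1)^\top$ for odd $|J|$. Hence $v\e{t}=(\Ce,-\Co)^\top$, and the first inequalities in \eqref{eq:pos} and \eqref{eq:neg} are equalities for every $t$. If \eqref{eq:condition} is required to be strict, these values are approached as $c\uparrow\sqrt\gamma$.

\end{document}
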